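# The cost of the superlinear stopping criterion in Riemannian trust-region methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riemannian trust-region method of Absil, Baker and Gallivan owes its superlinear convergence to an inner stopping criterion with an exponent $\theta>0$. We determine, up to constant factors, the worst-case number of Hessian-vector products that the method needs to bring the gradient norm below $\varepsilon$. In exact arithmetic, in dimension $d$, and under the hypotheses of its global convergence theory, this number is $\varepsilon^{-2}\min\{d,\varepsilon^{-2\theta},\varepsilon^{-2(1+\theta)/3}\}$. For the quadratically convergent choice $\theta=1$ and large $d$ it is $\varepsilon^{-10/3}$, whereas steepest descent needs $O(\varepsilon^{-2})$ gradients. The dimension-free bound is attained on high-dimensional spheres, from most initial points, by cost functions with uniformly bounded derivatives of every order. For $\theta\le1$ and $d\ge3$, the best deterministic matrix-free inner solver whose interior steps meet the same criterion needs on the order of $\varepsilon^{-2}\min\{d,\varepsilon^{-\theta}\}$ products. Averaging the conjugate-gradient iterates achieves this bound.

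**Key words.** Optimization on manifolds, trust-region, truncated conjugate-gradient, Hessian-vector products, worst-case complexity, lower bounds.

## 1 Introduction

The Riemannian trust-region (RTR) method of [ABG07] is intended for problems in which the Hessian can only be applied to vectors. Its subproblems are handled by the truncated conjugate-gradient (tCG) method of Steihaug [Ste83] and Toint [Toi81]. Unless it moves to the boundary of the trust region, tCG continues until its residual satisfies

$$\|r_j\|\le\|r_0\|\min\{\|r_0\|^\theta,\kappa\},\tag{1}$$

where $r_0$ is the current gradient. This is criterion (11) of [ABG07], a forcing rule in the sense of [DES82]. It gives local convergence of order $\min\{1+\theta,2\}$ [ABG07, Theorem 4.13]. The value $\theta=1$ is the default in Manopt [BMAS14], and $\theta=1/2$ is a common choice in $\mathbb R^d$ [NW99].

The parameter $\theta$ is absent from the global theory, which only uses the decrease obtained in the first inner iteration. That decrease yields a gradient of norm at most $\varepsilon$ within $O(\varepsilon^{-2})$ outer iterations; see [GST08] for $\mathbb R^d$ and [BAC19] for manifolds. Cartis, Gould and Toint [CGT10, CGT18] showed that this count is sharp for Newton and trust-region methods. Since steepest descent obeys the same bound, one might conclude that superlinear convergence comes at no cost in the worst case.

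The work of a matrix-free method, however, lies mostly in its Hessian-vector products. Bounds on their number are known for modified algorithms. Curtis, Robinson, Royer and Wright [CRRW21] obtain $\tilde O(\varepsilon^{-7/4})$ for functions with Lipschitz Hessian by regularizing the model and changing the stopping criterion. Dragomir, Jiang, Sun and Boumal [DJSB26] count the inner iterations of a randomized variant. Single subproblems are studied in [CD18], and the behavior of tCG near non-isolated minima in [RB23]. For the unmodified method, finite termination of CG gives $O(d\varepsilon^{-2})$ products in dimension $d$. We know of no earlier dimension-free upper bound for it, and of no lower bound above $\varepsilon^{-2}$.

This paper determines the number of products, and then determines how far it can be reduced by changing the inner solver while keeping (1). Assume bounded model Hessians and a Lipschitz-type condition on the lifted cost, as in [ABG07, Theorem 4.2]. In large dimension, the worst-case number of products is then $\Theta(\varepsilon^{-p})$, with $p$ as follows.

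| inner solver | $0<\theta\le1$ | $\theta=1/2$ | $\theta=1$ |
|---|---|---|---|
| tCG | $\min\{2+2\theta,\,(8+2\theta)/3\}$ | $3$ | $10/3$ |
| best deterministic matrix-free solver obeying (1) at interior steps | $2+\theta$ | $5/2$ | $3$ |

All our lower bounds use exact Hessians. The first row, and the entry $3$ of the second, remain lower bounds for cost functions with uniformly bounded derivatives of every order. The first row is attained on the sphere from a random initial point. In that example every step is an exact Newton step, lies inside the trust region, and is accepted.

The loss comes from enforcing (1) at every outer iteration. It is a worst-case measure of what Eisenstat and Walker [EW96] call oversolving. We also show that enforcing (1) only at suitably chosen iterations restores the exponent $2$ and keeps the local order.

Section 2 recalls the algorithm and fixes the assumptions. Section 3 bounds the cost of one subproblem. Upper and lower bounds for the whole run are proved in Section 4. The example on the sphere is built in Section 5, and Section 6 concludes.

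## 2 The algorithm and its cost

Let $M$ be a Riemannian manifold of dimension $d$ with retraction $R$. For a cost function $f$, write $\hat f_x=f\circ R_x$ for its lift to $T_xM$. At the iterate $x_k$, put $g_k=\operatorname{grad}f(x_k)$ and

$$m_k(\eta)=f(x_k)+\langle g_k,\eta\rangle+\tfrac12\langle\eta,H_k\eta\rangle,$$

where $H_k$ is a symmetric operator on $T_{x_k}M$. The parameters $0<\Delta_0<\bar\Delta$, $\rho'\in[0,\frac14)$, $\kappa\in(0,1)$ and $\theta>0$ are arbitrary but fixed. Arithmetic is exact.

**Algorithm 1 (RTR [ABG07]).** For $k=0,1,2,\dots$, while $g_k\ne0$:

1. Obtain from an inner solver a step $\eta_k$ with $\|\eta_k\|\le\Delta_k$ and $D_k:=m_k(0)-m_k(\eta_k)>0$.
2. Set $\rho_k=(f(x_k)-\hat f_{x_k}(\eta_k))/D_k$.
3. If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min\{2\Delta_k,\bar\Delta\}$. Otherwise set $\Delta_{k+1}=\Delta_k$.
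4. Set $x_{k+1}=R_{x_k}(\eta_k)$ if $\rho_k>\rho'$, and $x_{k+1}=x_k$ otherwise.

In this notation, criterion (1) reads

$$\|g_k+H_k\eta_k\|\le\nu_k\|g_k\|,\qquad \nu_k=\min\{\|g_k\|^\theta,\kappa\}.\tag{2}$$

Let $J_k$ be the number of products with $H_k$ used by the inner solver, and let $K_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. The quantity under study is

$$W_\varepsilon=\sum_{k<K_\varepsilon}J_k .$$

The upper bounds hold under the following assumptions, with positive constants $F,\beta,\Delta_R$.

- **(A1)** $f$ is $C^1$ and $f(x_0)-\inf f\le F$.
- **(A2)** $\|H_k\|\le\beta$ for all $k$.
- **(A3)** $|\hat f_x(\eta)-f(x)-\langle\operatorname{grad}f(x),\eta\rangle|\le\frac\beta2\|\eta\|^2$ for all $x$ and all $\|\eta\|\le\Delta_R$.

These are the hypotheses of [ABG07, Theorem 4.2], with the radial Lipschitz condition in integrated form.

The lower bounds are proved for narrower classes. A problem is *exact* if $f$ is $C^\infty$ and $H_k=\operatorname{Hess}f(x_k)=\operatorname{Hess}\hat f_{x_k}(0)$. A family of problems is *uniformly smooth* if, for each $j\ge0$, the operator norm of $\mathrm D^j\hat f_x(\eta)$ is bounded independently of $x$, of $\eta$, and of the member of the family. A uniformly smooth family of exact problems satisfies (A1)–(A3) with common constants.

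**Definition 2.1 (admissible solver).** An inner solver is *admissible* if it has the following properties.

1. It is deterministic. It receives $x_k$, $f(x_k)$, $g_k$ and $\Delta_k$, and may remember everything from earlier iterations.
2. It may apply $H_k$ to vectors of its choice, and has no other access to $H_k$ or $f$.
3. For every subproblem it returns a step as in Algorithm 1 that satisfies either $\|\eta_k\|=\Delta_k$ or (2).

An admissible solver need not work in a Krylov subspace.

Throughout, $c$ and $C$ denote positive constants that depend only on the parameters of the algorithm and, in upper bounds, on $F,\beta,\Delta_R$. They never depend on $\varepsilon$ or $d$. "Small $\varepsilon$" means below a threshold with the same dependence. In particular, we assume $(2\varepsilon)^\theta\le\min\{\kappa,\frac12\}$.

## 3 The cost of a trust-region step

We analyze tCG together with a variant that averages its iterates. The outer index $k$ is dropped in this section.

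Fix an integer $N\ge1$ and split the integers into the blocks $\{lN+1,\dots,(l+1)N\}$, $l\in\mathbb Z$. For $j\ge1$, let $I_j$ consist of the indices $i\le j$ in the block of $j$. Given CG iterates $\eta^i$ with residuals $r_i=g+H\eta^i$, define

$$\xi^j=\frac{\sum_{i\in I_j}\|r_i\|^{-2}\eta^i}{\sum_{i\in I_j}\|r_i\|^{-2}},$$

with $\xi^j=\eta^j$ if $r_j=0$. The residuals are mutually orthogonal, so

$$\|g+H\xi^j\|^{-2}=\sum_{i\in I_j}\|r_i\|^{-2}.\tag{3}$$

This is minimal residual smoothing (see [ZW94]), restarted every $N$ steps. It requires one additional vector and no additional products. Without the restarts it produces the minimal residual iterates, whose use in optimization is advocated in [DO19, LR22]. The restarts ensure that the average keeps most of the model decrease achieved by CG.

**Algorithm 2 (truncated CG with block length $N$).** Given $g\neq0$, $H$, $\Delta$ and $\nu\in(0,1)$, set $\eta^0=0$, $r_0=g$, $\delta_0=-g$. For $j=0,1,2,\dots$:

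1. Compute $H\delta_j$. Set $\alpha_j=\|r_j\|^2/\langle\delta_j,H\delta_j\rangle$ if the denominator is positive, and $\alpha_j=\infty$ otherwise.
2. If $\alpha_j=\infty$ or $\|\eta^j+\alpha_j\delta_j\|\ge\Delta$, return the point $\eta^j+a\delta_j$ of norm $\Delta$ with $a>0$.
3. Set $\eta^{j+1}=\eta^j+\alpha_j\delta_j$, $\;r_{j+1}=r_j+\alpha_jH\delta_j$, and $\delta_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\delta_j$.
4. If $\|g+H\xi^{j+1}\|\le\nu\|g\|$, return $\xi^{j+1}$.

For $N=1$ we have $\xi^j=\eta^j$, and this is the **tCG** method of [ABG07]. For $N=\lceil1/\nu\rceil$ we call it **aCG** (averaged CG). Both are admissible when $\nu=\nu_k$.

The next lemma makes no assumption on the definiteness or the conditioning of $H$.

**Lemma 3.1 (one subproblem).** *Let $\|H\|\le\beta$ and put $s=\sqrt N\,\nu\|g\|$. Suppose that Algorithm 2 uses $J$ products and returns $\eta$, with model decrease $D$. Then:*

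(a) *$D\ge\frac12\|g\|\min\{\Delta,\|g\|/\beta\}$;*

(b) *if $J\ge2N$, then $D\ge Js^2/(12\beta)$;*

(c) *if $\|\eta\|=\Delta$, then $D\ge s\Delta/(2\sqrt{J+2N})$;*

(d) *$J\le d$ and $J\le2N+3(\beta\Delta/s)^{2/3}$.*

*Proof.* We use the classical CG identities [HS52], which hold up to and including the first direction of nonpositive curvature. The residuals are orthogonal, the directions are $H$-conjugate, and

$$\delta_j=-\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2}.$$

The vectors $r_0,\dots,r_{J-1}$ are nonzero and orthogonal, so $J\le d$. For $j\ge1$, the vector $r_j$ equals $-\delta_j$ plus a multiple of $\delta_{j-1}$, which has positive curvature. Hence $\langle\delta_j,H\delta_j\rangle\le\langle r_j,Hr_j\rangle$, and $\alpha_j\ge1/\beta$ for all $j$. We also have

$$m(\eta^j)-m(\eta^j+a\delta_j)\ge\tfrac12a\|r_j\|^2\qquad(0\le a\le\alpha_j),\tag{4}$$

$$\Big\|\sum_ja_j\delta_j\Big\|^2=\sum_i\|r_i\|^{-2}\Big(\sum_{j\ge i}a_j\|r_j\|^2\Big)^2.\tag{5}$$

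The test in step 4 fails at $\xi^1,\dots,\xi^{J-1}$, and $\|r_0\|>\nu\|g\|$. By (3), the sum of $\|r_i\|^{-2}$ over the part of any block lying in $\{0,\dots,J-1\}$ is therefore less than $(\nu\|g\|)^{-2}=N/s^2$. An interval $I\subset\{0,\dots,J-1\}$ of $n$ indices meets at most $n/N+2$ blocks. Together with the Cauchy–Schwarz inequality, this gives

$$\sum_{i\in I}\|r_i\|^{-2}\le\frac{n+2N}{s^2},\qquad\text{and}\qquad\sum_{i\in I}\|r_i\|^2\ge\frac{ns^2}{3}\quad\text{if }n\ge N.\tag{6}$$

*(a) and (b).* If the algorithm returns in step 2 with $J=1$, then (4) gives $D\ge\|g\|\Delta/2$. In every other case we claim that

$$m(\eta)\le m(\eta^{i_0}),\qquad i_0=\max\{1,J-N\}.$$

For a return in step 2, this follows from (4). For a return in step 4, $\eta$ is a convex combination of iterates $\eta^i$ with $i\ge i_0$, and $m$ is convex on the span of $\delta_0,\dots,\delta_{J-1}$. The claim follows, and with it

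$$D\ge\frac1{2\beta}\sum_{j<i_0}\|r_j\|^2 .$$

The term $j=0$ gives (a). If $J\ge2N$, then $i_0=J-N\ge\max\{N,J/2\}$, and (6) gives (b).

*(c).* The return occurred in step 2, so $\eta=\sum_{j<J}a_j\delta_j$ with $0\le a_j\le\alpha_j$. By (4), $\sum_ja_j\|r_j\|^2\le2D$. Then (5) and (6) give $\Delta^2\le4D^2(J+2N)/s^2$.

*(d).* Put $l=\lfloor(J-1)/2\rfloor$, so that $J\le2l+2$. If $l<N$, then $J\le2N$. Suppose that $l\ge N$, and let $S_i=\sum_{j=i}^{J-2}\|r_j\|^2$. By (6), $S_l\ge ls^2/3$. Moreover,

$$\sum_{i<l}\frac{\|r_i\|^2}{S_i^2}\le\sum_{i<l}\Big(\frac1{S_{i+1}}-\frac1{S_i}\Big)\le\frac1{S_l}.$$

The iterate $\eta^{J-1}$ lies in the trust region. Using (5), the bound $\alpha_j\ge1/\beta$, and Cauchy–Schwarz, we obtain

$$\beta^2\Delta^2\ge\sum_{i<l}\frac{S_i^2}{\|r_i\|^2}\ge l^2S_l\ge\frac{l^3s^2}3 .$$

Since $2\cdot3^{1/3}<3$, this proves (d). □

## 4 Complexity analysis

We first sum the estimates of Lemma 3.1 over the outer iterations. We then show that the resulting bounds are attained, and finally return to the local order of convergence.

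### 4.1 Upper bounds

By Lemma 3.1(b), a long inner iteration predicts a large decrease. When $\rho_k<\frac14$, that decrease need not materialize. The cost of such iterations will be charged to the earlier iterations that enlarged the radius.

**Theorem 4.1 (upper bounds).** *Assume (A1)–(A3) and let $\varepsilon$ be small. Then Algorithm 1 satisfies*

$$W_\varepsilon\le C\varepsilon^{-2}\min\{d,\ \varepsilon^{-2\theta},\ \varepsilon^{-2(1+\theta)/3}\}\quad\text{with tCG},\tag{7}$$

$$W_\varepsilon\le C\varepsilon^{-2}\min\{d,\ \varepsilon^{-\theta}\}\quad\text{with aCG}.\tag{8}$$

*Proof.* Fix a finite $K\le K_\varepsilon$. Split $\{0,\dots,K-1\}$ into $\mathcal S=\{k:\rho_k\ge\frac14\}$ and its complement $\mathcal U$. Steps in $\mathcal S$ are accepted and $f$ never increases, so

$$\sum_{k\in\mathcal S}D_k\le4F.\tag{9}$$

We begin with the usual count of outer iterations, as in [GST08, BAC19]. Suppose that $k<K$ and $\Delta_k\le\min\{\Delta_R,\varepsilon/(4\beta)\}$. Then Lemma 3.1(a), (A2) and (A3) give

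$$|1-\rho_k|\le\frac{\beta\Delta_k^2}{\varepsilon\Delta_k/2}\le\frac12,$$

so the radius is not reduced. It follows that $\Delta_k\ge c\varepsilon$ for $k\le K$, and $D_k\ge c\varepsilon^2$ for $k<K$. By (9), $|\mathcal S|\le C\varepsilon^{-2}$. Since $c\varepsilon\le\Delta_K\le2^{|\mathcal S|}4^{-|\mathcal U|}\Delta_0$, we get $K\le C\varepsilon^{-2}$. Thus $K_\varepsilon$ is finite, and we take $K=K_\varepsilon$.

Define

$$(\bar N,\bar s^2)=(1,\varepsilon^{2+2\theta})\ \text{ for tCG},\qquad(\bar N,\bar s^2)=(2\varepsilon^{-\theta},\varepsilon^{2+\theta})\ \text{ for aCG}.$$

For $k<K$ we have $\nu_k\ge\varepsilon^\theta$. Hence the quantities $N_k,s_k$ of Lemma 3.1 satisfy $N_k\le\bar N$ and $s_k\ge\bar s$. In both cases $\bar N\bar s^2\le2\varepsilon^2$. Using Lemma 3.1(b) if $J_k\ge2N_k$, and $D_k\ge c\varepsilon^2$ otherwise, we find

$$D_k\ge c\,(J_k+2N_k)\,\bar s^2.\tag{10}$$

With (9), this gives $\sum_{\mathcal S}J_k\le C\bar s^{-2}$.

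If $\|\eta_k\|=\Delta_k$, multiply (10) by the square of the inequality in Lemma 3.1(c). The result is $D_k^3\ge c\,\bar s^4\Delta_k^2$, that is,

$$\Delta_k^{2/3}\le C\bar s^{-4/3}D_k .$$

The quantity $\Delta_k^{2/3}$ can increase only at boundary steps in $\mathcal S$, and then by less than $\Delta_k^{2/3}$. At each $k\in\mathcal U$ it decreases by $(1-4^{-2/3})\Delta_k^{2/3}$. Therefore

$$(1-4^{-2/3})\sum_{k\in\mathcal U}\Delta_k^{2/3}\le\Delta_0^{2/3}+C\bar s^{-4/3}\sum_{k\in\mathcal S}D_k\le C\bar s^{-4/3}.\tag{11}$$

By Lemma 3.1(d), $\sum_{\mathcal U}J_k\le2\bar NK+C\bar s^{-2}\le C\bar s^{-2}$.

We have shown $W_\varepsilon\le C\bar s^{-2}$, which is the second bound in each of (7) and (8). The others follow from $K\le C\varepsilon^{-2}$ and Lemma 3.1(d), which gives $J_k\le d$ and, for tCG, $J_k\le C\varepsilon^{-2(1+\theta)/3}$. □

### 4.2 Lower bounds

All our examples use one subproblem, in which the CG residual drops once and then stays constant for a long time. The possibility of prescribing the CG coefficients goes back to [HS52].

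Let $n\ge0$ and $0<\sigma\le\gamma$. Let $e_0,\dots,e_n$ be orthonormal vectors in a Euclidean space, and let $P$ be the orthogonal projector onto their span. Put $\varrho_0=\gamma$ and $\varrho_1=\dots=\varrho_n=\sigma$, and define

$$b_j=e_j-\frac{\varrho_{j+1}}{\varrho_j}e_{j+1}\quad(j<n),\qquad b_n=e_n,$$

$$g=\gamma e_0,\qquad H=\sum_{j=0}^nb_jb_j^T+(I-P),\qquad S=\gamma^2+n\sigma^2.\tag{12}$$

**Lemma 4.2 (a long plateau).** *The subproblem (12) has the following properties.*

(a) *$(n+1)^{-2}I\preceq H\preceq4I$ and $\langle g,H^{-1}g\rangle=S$. The Newton step $\eta^*=-H^{-1}g$ has norm at most $\gamma+2\sigma n^{3/2}$. Its component in $\operatorname{span}(e_1,\dots,e_n)$ has norm at least $\sigma n^{3/2}/\sqrt3$.*

(b) *CG produces $r_j=\varrho_je_j$ for $j\le n$ and $\eta^{n+1}=\eta^*$. All its iterates have norm at most $\|\eta^*\|$.*

(c) *If $\eta\perp e_n$, then $\|g+H\eta\|\ge\sigma/\sqrt{n+1}$.*

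(d) *If $\langle g,\eta\rangle+\frac12\langle\eta,H\eta\rangle<0$, then $0<-\langle g,\eta\rangle<2S$ and $\|\eta\|<2(n+1)\sqrt S$.*

*Proof.* In the basis $(e_i)$, the matrix with columns $b_j$ is bidiagonal with entries of modulus at most $1$. Hence $H\preceq4I$.

Put $\delta_j=-\varrho_j^2\sum_{i\le j}e_i/\varrho_i$. Then $\langle b_l,\delta_j\rangle$ equals $-\varrho_j$ if $l=j$, and $0$ otherwise. So $H\delta_j=-\varrho_jb_j$, and the vectors $\delta_j/\varrho_j$ form an $H$-orthonormal basis of the range of $P$. On that range, $H^{-1}=\sum_j\delta_j\delta_j^T/\varrho_j^2$. Its trace is at most $(n+1)^2$, because $\|\delta_j\|\le\varrho_j\sqrt{j+1}$.

By induction, the $\delta_j$ are the CG directions, with $\alpha_j=1$, $r_j=\varrho_je_j$ and $r_{n+1}=0$. Consequently

$$\eta^*=\sum_{j=0}^n\delta_j=-\frac S\gamma e_0-\sigma\sum_{i=1}^n(n+1-i)e_i .$$

Since $S/\gamma\le\gamma+n\sigma$ and $n^3/3\le\sum_{i\le n}i^2\le n^3$, this proves (a). All coordinates of all the $\delta_j$ are nonpositive, which completes (b).

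If $\eta\perp e_n$, then $\langle\delta_n,g+H\eta\rangle=-\varrho_n^2$. This gives (c).

For (d), put $Q=\langle\eta,H\eta\rangle$. Then $Q/2<-\langle g,\eta\rangle\le\sqrt{SQ}$, so $Q<4S$. Both claims follow. □

As in [CGT10], we first choose the iterates and then fit a cost function to them. In the rest of this subsection, $M=\mathbb R^d$ and $R_x(\eta)=x+\eta$.

**Lemma 4.3 (interpolation).** *Let $\|g\|\le1$ and $0<r\le1$. Let $x_0=0,x_1,\dots,x_K$ have mutual distances at least $2r$ and satisfy $|\langle g,x_k\rangle|\le\frac12$. Let $0\preceq H_k\preceq4I$. Then there is a $C^\infty$ function $f$ with $-1\le f\le3$ such that*

$$f(x_k)=\langle g,x_k\rangle,\qquad\operatorname{grad}f(x_k)=g,\qquad\operatorname{Hess}f(x_k)=H_k .$$

*It satisfies $\|\mathrm D^jf\|\le C_j(1+r^{2-j})$, where $C_j$ depends only on $j$. In particular, its Hessian is bounded by an absolute constant.*

*Proof.* Fix a smooth, compactly supported $\phi:\mathbb R\to[-1,1]$ with $\phi(t)=t$ on $[-\frac12,\frac12]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\frac12,\infty)$. Take

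$$f(x)=\phi(\langle g,x\rangle)+\frac12\sum_k\chi\Big(\frac{\|x-x_k\|^2}{r^2}\Big)\langle x-x_k,H_k(x-x_k)\rangle .$$

The terms of the sum are nonnegative and have disjoint supports. Each is $r^2$ times a function of $(x-x_k)/r$ whose derivatives are bounded independently of $d$. □

**Theorem 4.4 (sharpness for tCG).** *For every $d\ge1$ and every small $\varepsilon$, there is an exact problem on $\mathbb R^d$, satisfying (A1)–(A3) with absolute constants, on which Algorithm 1 with tCG has*

$$W_\varepsilon\ge c\,\varepsilon^{-2}\min\{d,\ \varepsilon^{-2\theta},\ \varepsilon^{-2(1+\theta)/3}\}.$$

*Proof.* Use (12) with

$$\gamma=2\varepsilon,\qquad\sigma=2\gamma^{1+\theta},\qquad n=\min\Big\{d-1,\ \big\lfloor(\Delta_0/(4\sigma))^{2/3}\big\rfloor\Big\}.\tag{13}$$

The tolerance in (2) is $\sigma/2$, and $\|\eta^*\|\le\gamma+\Delta_0/2<\Delta_0$. By Lemma 4.2(b), tCG with radius $\Delta_0$ returns $\eta^*$ after exactly $n+1$ products.

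Note that $S\le\gamma^2+C\sigma^{4/3}$ is small. Put $K=\lfloor1/(2S)\rfloor\ge1/(4S)$ and apply Lemma 4.3 with $x_k=k\eta^*$, $H_k=H$ and a sufficiently small $r$. Each step decreases $f$ by $S$ and the model by $S/2$. It is therefore accepted, and since it is interior, the radius stays at $\Delta_0$. Thus $x_0,\dots,x_K$ are the iterates of Algorithm 1, and all have gradient norm $2\varepsilon$. Hence

$$W_\varepsilon\ge\frac{n+1}{4(\gamma^2+n\sigma^2)}\ge\frac18\min\Big\{\frac{n+1}{\gamma^2},\frac1{\sigma^2}\Big\}.\tag{14}$$

Substituting (13) gives the result. □

The next theorem shows that aCG is optimal among admissible solvers. The proof combines Lemma 4.2 with the resisting oracle technique of Nemirovski and Yudin [NY83].

**Theorem 4.5 (all admissible solvers).** *Let $0<\theta\le1$ and let $\varepsilon$ be small. For Algorithm 1 with any admissible solver, the following hold with constants independent of the solver.*

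(a) *For every $d\ge3$, there is an exact problem on $\mathbb R^d$, satisfying (A1)–(A3) with absolute constants, on which*
$$W_\varepsilon\ge c\,\varepsilon^{-2}\min\{d,\varepsilon^{-\theta}\}.$$

(b) *If $\theta>1/3$ and $d\ge\varepsilon^{-2}$, there is an exact problem on $\mathbb R^d$ on which*
$$W_\varepsilon\ge c\,\varepsilon^{-3(1+\theta)/2},$$
*and these problems form a uniformly smooth family.*

For $\theta=1$, the bound in (b) is $c\,\varepsilon^{-3}$ and matches (8).

*Proof.* Put $\gamma=2\varepsilon$, $t=\gamma^{1+\theta}$ and $a=\min\{\frac1{16},\frac{\Delta_0}6\}$. Choose

$$\text{in (a): }\ \lambda=\gamma,\quad n=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{a\lambda}t\Big\rfloor\Big\};\qquad\text{in (b): }\ \lambda=\sqrt t,\quad n=\Big\lfloor\frac{a\lambda}t\Big\rfloor .$$

In both cases $\gamma\le\lambda\le\sqrt t$ and $1\le n\le a\lambda/t$. Put $\sigma=\lambda/\sqrt n$. Then $\sigma\le\gamma$: this is clear in (a), and in (b) it follows from $\sigma\le Ct^{3/4}$ and $\theta>1/3$. Also $S=\gamma^2+\lambda^2\le2\lambda^2$.

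Set $K=\lfloor1/(4S)\rfloor$ and $x_0=0$, and fix a unit vector $e_0$. At each iteration $k<K$ we give the solver the value $\langle g,x_k\rangle$, the gradient $g=\gamma e_0$ and the radius $\Delta_0$. The operator $H_k$ has the form (12), with vectors $e_1,\dots,e_n$ chosen afresh. The tolerance in (2) is $t$. We then set $x_{k+1}=x_k+\eta_k$.

*The step must satisfy (2).* By Lemma 4.2(d), every step that decreases the model has

$$\|\eta\|<2(n+1)\sqrt2\,\lambda<6n\lambda\le6a\lambda^2/t\le\Delta_0 .$$

So the solver cannot return a boundary step. Furthermore,

$$\frac\sigma{\sqrt{n+1}}\ge\frac\lambda{2n}>t .$$

By Lemma 4.2(c), the step cannot be orthogonal to $e_n$.

*Each iteration costs at least $n$ products.* Let $v_1,v_2,\dots$ be the vectors to which the solver applies $H_k$. After seeing $v_i$, for $i\le n$, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $v_1,\dots,v_i$. In case (b), choose it orthogonal to $x_0,\dots,x_k$ as well.

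Then $v_i\perp e_j$ for all $j\ge i$. Since $H_k$ is tridiagonal on the range of $P$ and is the identity on its complement, $H_kv_i$ is determined by $v_i$ and $e_0,\dots,e_i$. The answers are therefore consistent with the final $H_k$.

Suppose that the solver returned $\eta$ after $q<n$ products. We could then choose $e_{q+1},\dots,e_n$ orthogonal to all the previous vectors and to $\eta$. This would give $\eta\perp e_n$, contradicting admissibility. Hence $J_k\ge n$.

These choices are possible if $d\ge2n+1$ in case (a), and if $d\ge2n+K+2$ in case (b). The first condition holds by the definition of $n$. The second holds because $n\le C/\varepsilon$ and $K\le1/(16\varepsilon^2)$.

*The data come from a cost function.* By Lemma 4.2(d), each step decreases $\langle g,x_k\rangle$ by a positive amount less than $2S$. The points $x_0,\dots,x_K$ are thus distinct and satisfy $|\langle g,x_k\rangle|\le\frac12$. Lemma 4.3, with $H_K=0$, supplies $f$.

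For this $f$, the actual decrease $-\langle g,\eta_k\rangle$ is at least $D_k$, so $\rho_k\ge1$. Every step is accepted and interior, and the radius remains $\Delta_0$. Since the solver is deterministic, Algorithm 1 reproduces the constructed run. Therefore

$$W_\varepsilon\ge nK\ge c\,n/\lambda^2,$$

which is the stated bound in both cases.

*Uniform smoothness in (b).* By (2) and Lemma 4.2(a),

$$\|\eta_k-\eta^*\|\le(n+1)^2t\le4an\lambda\le n\lambda/4 .$$

The component of $\eta^*$ in $V=\operatorname{span}(e_1,\dots,e_n)$ has norm at least $n\lambda/\sqrt3$. That of $\eta_k$ thus has norm at least $n\lambda/4\ge a/8$. As $V$ is orthogonal to $x_0,\dots,x_k$, the point $x_{k+1}$ is at distance at least $a/8$ from all of them. So Lemma 4.3 applies with the constant $r=a/16$. □

### 4.3 Local convergence

Theorem 4.5 concerns solvers that enforce (2) at every interior step. If $\varepsilon$ is known in advance and the tolerance of tCG is never set below $\varepsilon/2$, the proof of Theorem 4.1 applies with $\bar s=\varepsilon/2$ and gives $W_\varepsilon\le C\varepsilon^{-2}$. The same bound can be obtained without knowing $\varepsilon$.

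Call iteration $k$ *tight* if $k=0$, or if $\|g_k\|$ is at most half the gradient norm at the previous tight iteration. The *intermittent* variant runs tCG with $\nu=\nu_k$ at tight iterations and with $\nu=\kappa$ at the others.

**Proposition 4.6 (the order is preserved).** *Let $0<\theta\le1$.*

(a) *Under (A1)–(A3), the intermittent variant has $W_\varepsilon\le C\varepsilon^{-2}$ for small $\varepsilon$.*

(b) *Assume the hypotheses of [ABG07, Theorem 4.13]: $f$ and $R$ are $C^2$; $v$ is a nondegenerate local minimizer; $\|H_k-\operatorname{Hess}\hat f_{x_k}(0)\|=O(\|g_k\|)$; and $\operatorname{Hess}\hat f_x$ is Lipschitz at $0$, uniformly for $x$ near $v$. Then, for aCG and for the intermittent variant, every sequence of iterates converging to $v$ does so with order at least $1+\theta$.*

*Proof.* (a) Assumptions (A1) and (A3) give $\|g_0\|\le F/\Delta_R+\beta\Delta_R/2$. So at most $C\log(1/\varepsilon)$ iterations before $K_\varepsilon$ are tight. By Lemma 3.1(d), each of them costs at most $C\varepsilon^{-4/3}$ products.

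For the other iterations, repeat the proof of Theorem 4.1 with $\bar N=1$ and $\bar s=\kappa\varepsilon$. The only change is that each tight iteration may add $\bar\Delta^{2/3}$ to the middle term of (11). These additions are absorbed by its right-hand side.

(b) We use three facts from [ABG07, Lemmas 4.8–4.10]. Near $v$, the gradient norm is comparable to the distance to $v$. For $x$ near $v$ and small $\eta$, $\|\operatorname{grad}f(R_x(\eta))\|\le2\|\operatorname{grad}\hat f_x(\eta)\|$. Finally, $\operatorname{Hess}\hat f_v(0)=\operatorname{Hess}f(v)$.

For large $k$, the spectrum of $H_k$ therefore lies in a fixed compact subset of $(0,\infty)$. Since $\eta_k$ decreases the model, $\|\eta_k\|=O(\|g_k\|)$. The hypotheses then give

$$|\hat f_{x_k}(\eta_k)-m_k(\eta_k)|=O(\|g_k\|\|\eta_k\|^2),\qquad\|\operatorname{grad}\hat f_{x_k}(\eta_k)-g_k-H_k\eta_k\|=O(\|g_k\|^2).$$

By Lemma 3.1(a), $\|\eta_k\|^2=O(D_k)$, so $\rho_k\to1$. Eventually all steps are accepted and the radius is no longer reduced. As $\eta_k\to0$, Algorithm 2 eventually always returns in step 4. Each late iteration run with $\nu=\nu_k$ thus satisfies

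$$\|g_{k+1}\|=O(\|g_k\|^{1+\theta}).$$

This settles aCG. In the intermittent variant there are infinitely many tight iterations, because $g_k\to0$. By the last estimate, every sufficiently late tight iteration is followed by another. Hence all late iterations are tight. □

In large dimension, no algorithm improves on the exponent $2$ for functions that are only assumed to have a Lipschitz gradient [CDHS20].

## 5 An example on the sphere

Theorem 4.4 uses a noncompact manifold and a chosen initial point. We now show that the dimension-free bound persists in the most favorable setting of [ABG07], that of a smooth cost function on a compact manifold, and that random initialization does not avoid it.

Let $M=\mathbb S^d\subset\mathbb R^{d+1}$ be the unit sphere, with

$$R_x(\eta)=\frac{x+\eta}{\|x+\eta\|},\qquad R_x^{-1}(y)=\frac y{\langle x,y\rangle}-x\quad\text{for }\langle x,y\rangle>0.$$

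This retraction moves $x$ along a great circle by the angle $\arctan\|\eta\|$. It has zero initial acceleration, so $\operatorname{Hess}\hat f_x(0)=\operatorname{Hess}f(x)$ [ABG07, Lemma 4.11].

**Theorem 5.1 (random initial points).** *Let $\theta>0$, let $\varepsilon$ be small, and let $d\ge C\varepsilon^{-2(1+\theta)/3}$. There is a $C^\infty$ function $f$ on $\mathbb S^d$ with the following property. If $x_0$ is uniformly distributed, then with probability at least $1-e^{-cd}$, Algorithm 1 with tCG and exact Hessians has*

$$W_\varepsilon\ge c\,\varepsilon^{-\min\{2+2\theta,\ (8+2\theta)/3\}}.$$

*As $\varepsilon$ and $d$ vary, these functions form a uniformly smooth family.*

*Proof.* We place copies of the subproblem (12) along a chain of well-separated points. We then add a function of the latitude that leads most initial points to the start of the chain.

We use the following bound [Bal97, Lemma 2.2]. If $u$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|w\|\le1$, then

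$$\Pr(|\langle u,w\rangle|\ge\omega)\le2e^{-d\omega^2/2}.\tag{15}$$

*The chain.* Take $\gamma,\sigma,n$ from (13). By the assumption on $d$, we have $n=\lfloor(\Delta_0/(4\sigma))^{2/3}\rfloor\ge1$. Lemma 4.2(a) shows that $\ell=\|\eta^*\|$ satisfies $\Delta_0/20\le\ell<\Delta_0$. Put $K=\lfloor1/S\rfloor\le\varepsilon^{-2}$, and define the constant $\omega>0$ by

$$1-4\omega=\big(1+(\Delta_0/20)^2\big)^{-1/2}.$$

Fix $y_0\in\mathbb S^d$. For $k=0,\dots,K$, choose a unit vector $u_k\in T_{y_k}\mathbb S^d$ with $|\langle u_k,y_l\rangle|\le\omega$ for all $l\le k$, and set $y_{k+1}=R_{y_k}(\ell u_k)$. Such a $u_k$ exists by (15), since $2(K+1)e^{-d\omega^2/2}<1$ for small $\varepsilon$. Then

$$|\langle y_{k+1},y_l\rangle|\le(1+\ell^2)^{-1/2}+\omega\le1-3\omega\qquad(l\le k).\tag{16}$$

In each $T_{y_k}\mathbb S^d$, take a copy $(\tilde g_k,\tilde H_k)$ of (12), rotated so that its Newton step is $\ell u_k$. Define

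$$q_k(\eta)=1-\frac{kS}2+\langle\tilde g_k,\eta\rangle+\frac12\langle\eta,\tilde H_k\eta\rangle .$$

*The cost function.* Fix an integer $L\ge5$ such that $h=\pi/(2L)$ satisfies $\tan2h<\min\{1,\Delta_0\}$. Fix a smooth $\psi$, compactly supported in $(0,\pi)$, such that

$$\psi(\varphi)=3i-\cos\big(\varphi-(i-1)h\big)\qquad\text{for }|\varphi-ih|\le h/4,\quad i=1,\dots,L .$$

Let $\varphi(y)=\arccos\langle y,y_0\rangle$ and $\Psi=\psi\circ\varphi$.

Choose a constant $\omega'\in(0,\omega/2]$ with $1-\omega'>\cos(h/2)$. By (16), the points $y_0,\dots,y_K$ have mutual Euclidean distances at least $\sqrt{6\omega}$. Hence the caps

$$B_k=\{y\in\mathbb S^d:\langle y,y_k\rangle\ge1-\omega'\}$$

are disjoint. Fix a smooth $\chi$ that vanishes on $(-\infty,1-\omega']$ and equals $1$ near $1$. Set

$$f(y)=\Psi(y)+\sum_{k=0}^K\chi(\langle y,y_k\rangle)\,\big[q_k(R_{y_k}^{-1}(y))-\Psi(y)\big],$$

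where the $k$th term is zero outside $B_k$.

Extend $\tilde H_k$ by zero on $y_k$. Then

$$q_k(R_{y_k}^{-1}(y))=q_k(0)+\frac{\langle\tilde g_k,y\rangle}{\langle y,y_k\rangle}+\frac{\langle y,\tilde H_ky\rangle}{2\langle y,y_k\rangle^2}.$$

Near any point, at most one term of the sum defining $f$ is nonzero. There, $f$ is a fixed smooth function of $q_k(0)\in[0,1]$, three linear forms of norm at most $1$, and one quadratic form of norm at most $4$. The derivatives of $R_x$ are bounded independently of $x$ and $d$. By the chain rule, the family is uniformly smooth.

*Reaching the chain.* Write $x_0=\cos\varphi\;y_0+\sin\varphi\;u$, where $u$ is uniform on the unit sphere of $y_0^\perp$. By (15) and a union bound, with probability at least $1-e^{-cd}$ we have

$$|\varphi-\pi/2|<h/4\qquad\text{and}\qquad|\langle u,y_k\rangle|\le\omega\quad(1\le k\le K).$$

Assume this event. By (16), every point $y$ of the meridian through $x_0$ has $\langle y,y_k\rangle\le1-2\omega$ for $k\ge1$. So this meridian misses $B_1,\dots,B_K$. The bands $|\varphi-ih|\le h/4$ miss $B_0$.

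Suppose that the current iterate lies on this meridian, that $|\varphi-ih|<h/4$ for some $1\le i\le L$, and that the radius is $\Delta_0$. Then $f=\Psi$ near the iterate. Put $\vartheta=\varphi-(i-1)h\in(3h/4,5h/4)$. The gradient points along the meridian and has norm $\sin\vartheta>\varepsilon$. It is an eigenvector of the Hessian, with eigenvalue $\cos\vartheta>0$.

After one product, tCG therefore returns the Newton step, of length $\tan\vartheta<\Delta_0$. Its retraction is the point of the same meridian with $\varphi=(i-1)h$. The model decrease is $\frac12\sin\vartheta\tan\vartheta<\frac12$. The actual decrease is at least $1$; for $i=1$ this uses $f(y_0)=1$. The step is accepted and the radius is unchanged. Starting from $i=L$, we conclude that $x_L=y_0$ and $\Delta_L=\Delta_0$.

*Following the chain.* Near the origin of $T_{y_k}\mathbb S^d$ we have $\hat f_{y_k}=q_k$. As in the proof of Theorem 4.4, tCG returns $\ell u_k$ after $n+1$ products. For $k<K$, the actual and model decreases both equal $S/2$. So the next iterate is $y_{k+1}$, and the radius stays at $\Delta_0$. All these iterates have gradient norm $2\varepsilon$. Thus $W_\varepsilon\ge K(n+1)$, and (14) gives the stated bound. □

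## 6 Conclusion

The stopping exponent $\theta$ does not appear in the usual bound on the outer iterations of RTR, but it determines the worst-case number of Hessian-vector products. Under (A1)–(A3), in large dimension and for $\theta=1$, that number is of order $\varepsilon^{-10/3}$ with tCG. A better deterministic inner solver obeying the same criterion can reduce it to $\varepsilon^{-3}$ and no further. Enforcing the criterion intermittently reduces it to $O(\varepsilon^{-2})$. Under the hypotheses of the local theory, tCG, aCG and the intermittent variant all converge quadratically.

Two cases are not settled here. Theorem 4.5 does not cover randomized inner solvers. Also, the examples of Theorems 4.4 and 4.5(a) need not have uniformly bounded third derivatives. For uniformly smooth cost functions, we have therefore not determined the sharp rates in fixed dimension, nor the rate of the best solver when $\theta<1$.
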